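# Compressed sensing with a majority of adversarially corrupted observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an approximately $k$-sparse vector in $\mathbb R^n$ when only an unknown fraction $\alpha$ of its linear measurements are accurate. An adversary who knows the matrix and the signal chooses the remaining positions and their values.

Our first result is a sensing matrix with $O(k\ln(en/k)/\alpha)+\mathrm{poly}(1/\alpha)$ rows and a decoder that returns at most $3/\alpha$ candidates, in polynomial time for each fixed $\alpha$. One candidate obeys the usual compressed sensing error bound, with noise amplification independent of $n$ and $k$. The leading term in the number of rows is optimal up to an absolute constant, even for a decoder that is told which measurements are corrupted.

Our second result makes the measurement overhead, the noise amplification and the running time all polynomial in $1/\alpha$. It also gives unique recovery from $O(k\ln(en/k))$ measurements for every fixed corruption fraction below $1/2$.

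## 1. Introduction

Compressed sensing recovers an approximately $k$-sparse vector $x^*\in\mathbb R^n$ from $O(k\ln(en/k))$ linear measurements. The recovery is efficient, stable under noise, and valid for all signals with one matrix. We ask whether these properties survive when

$$b=Ax^*+f^*+v, \tag{1.1}$$

where $v$ is small and $f^*$ has up to $(1-\alpha)m$ arbitrary nonzero entries.

Su [1] analyses the program

$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad Ax+f=b \tag{1.2}$$

for subgaussian rows and states two guarantees. The first holds for all $x^*$ and $f^*$ with the optimal number of measurements, but only for a small corruption fraction. The second lets that fraction approach one, but it concerns a corruption fixed independently of $A$, and its hypothesis amounts to $m\gtrsim k\ln n/\alpha^2$.

We obtain both features at once. One change in the goal is unavoidable. For $\alpha\le 1/2$, the adversary can splice together the measurements of about $1/\alpha$ different signals, so the decoder must be allowed to return a short list.

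### 1.1 Motivating applications

In a sensor network, compromised nodes may coordinate their reports, and faults such as saturation depend on the measured value. In neither case is $f^*$ independent of $A$. A list is also the natural output when the reports come from several sources without labels. Our guarantees recover every source responsible for an $\alpha$ fraction of the data.

### 1.2 Previous works

Li [2] proved uniform recovery under a small constant corruption fraction. For Gaussian matrices, $\ell_1$ regression tolerates adversarial fractions up to about $0.239$ and no further. This is due to Dwork, McSherry and Talwar [3] for dense signals, and to Karmalkar and Price [4] for sparse signals. The latter ask whether polynomial time can reach $1/2$ in their Gaussian model. Results for fractions near one [1, 5, 6] assume random or oblivious corruptions.

List-decodable regression [7, 8] allows a majority of adversarial examples, including corrupted rows of $A$. Those algorithms use $n^{\mathrm{poly}(1/\alpha)}$ samples, and statistical query lower bounds have the same form [9]. For Gaussian rows there is also evidence that efficient algorithms must pay a factor $\alpha^{-2}$, even for oblivious corruptions [10].

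Over finite fields, efficient list decoding at rate $\Omega(\alpha)$ is known [11]. Algebraic decoders rely on exact agreement, and they do not supply dimension-free error bounds for noisy real data; see [12] for the difficulties.

### 1.3 Our contribution

We show that, when the sensing matrix can be designed, adversarial errors cost only a constant factor more measurements than erasures at known positions. To our knowledge, no earlier stable polynomial-time scheme handles an adversarial majority with $O(k\ln(en/k))$ measurements, even for one fixed $\alpha<1/2$. Our matrices are random but structured. We make no claim for i.i.d. subgaussian rows.

*Organization of paper.* Section 2 states the two theorems. Section 3 proves Theorem 2.1, with supporting lemmas in Appendix B. Section 4 gives lower bounds, and Section 5 concludes. Appendix A lists the published results we use. Appendix C proves Theorem 2.2.

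## 2. Main results

*Notations.* The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $s_j$ for the $j$-th largest singular value, and $x_k$ for a best $k$-term approximation of $x$. A Gaussian matrix has independent $N(0,1)$ entries. A set is $\rho$-separated if its pairwise distances exceed $\rho$. For a matrix $A$ with $m$ rows, put

$$S_A(b;\alpha,\epsilon)=\{x:\ |b_i-(Ax)_i|\le\epsilon\text{ for at least }\alpha m\text{ indices }i\}.$$

In (1.1), $x^*$ belongs to this set if $\|v\|_\infty\le\epsilon$. It also does if $\|f^*\|_0\le(1-\alpha')m$ and $\|v\|\le\epsilon\sqrt{(\alpha'-\alpha)m}$ for some $\alpha'>\alpha$.

**Definition 2.1** *An $(\alpha,L,K)$-scheme consists of a matrix $A\in\mathbb R^{m\times n}$, normalized so that $\|Ax\|\le\sqrt m\|x\|$ for all $2k$-sparse $x$, and a decoder. Given any $b$ and $\epsilon>0$, the decoder returns at most $L$ vectors. For every $x^*\in S_A(b;\alpha,\epsilon)$, one of them obeys*

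$$\|\hat x-x^*\|\le C_0\frac{\|x^*-x^*_k\|_1}{\sqrt k}+K\epsilon. \tag{2.1}$$

Here $C_0$ is the absolute constant of Lemma A.2. In particular, it does not depend on $\alpha$.

In both theorems, the matrix is sampled in polynomial time and has the stated property with probability at least $0.9$. The decoder and the adversary both know all the random choices in the construction. As usual, we count real arithmetic operations and treat singular value decompositions and convex programs as polynomial-time steps.

### 2.1 Recovery with the optimal number of measurements

**Theorem 2.1** *Let $1\le k\le n$ and $0<\alpha\le1$, and let $J$ be an integer with $1\le J\le\log_2(2/\alpha)$. There is an $(\alpha,3/\alpha,K)$-scheme with*

$$m\le C\,\frac{k\ln(en/k)}{\alpha^{1+1/J}}+(2/\alpha)^C,\qquad K=(2/\alpha)^{CJ^3}.$$

*Its decoder is deterministic and runs in time $\exp((2/\alpha)^C)\,n^C\ln(2+\|b\|_\infty/\epsilon)$.*

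The largest permitted $J$ has $\alpha^{-1/J}\le2$. It gives

$$m\le Ck\ln(en/k)/\alpha+(2/\alpha)^C,\qquad K=\exp\big(C\ln^4(2/\alpha)\big).$$

A fixed $J$ makes $K$ polynomial in $1/\alpha$, at the price of a factor $\alpha^{-1/J}$ in $m$. Section 4 shows that the orders $k\ln(en/k)/\alpha$ for $m$ and $1/\alpha$ for the list are necessary.

#### Contribution and connections to existing works

The construction sends several streams at different amplitudes. This idea comes from superposition coding [13] and serves the purpose of priority encoding [14]. Spectral list decoding goes back to Guruswami and Indyk [15].

Our bound on the list size starts from a highly connected agreement hypergraph, as in [16, 17]. Their arguments use exact ranks. We replace these by an inequality for leverage scores that tolerates noise.

### 2.2 Recovery in fully polynomial time

**Theorem 2.2** *Let $1\le k\le n$, $0<\alpha\le1$ and $0<\eta\le\alpha/2$. There is an $(\alpha,L,K)$-scheme with*

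$$m\le\eta^{-C}k\ln(en/k),\qquad L\le\frac1{\alpha-\eta},\qquad K=\eta^{-C}.$$

*Its decoder is randomized and runs in time $(n/\eta)^C$. For every $b$ and every $\epsilon\ge0$, with probability at least $1-e^{-n}$ it satisfies (2.1) for all $x^*\in S_A(b;\alpha,\epsilon)$ simultaneously.*

With $\eta=\alpha/2$, the running time remains polynomial when $\alpha$ is polynomially small in $n$. With $\alpha=1/2+2\eta$, the output is a single vector. This reaches the limit $1/2$ considered in [4], for a designed matrix. When $\epsilon=0$, sparse signals are recovered exactly.

#### Contribution and connections to existing works

The proof raises the fraction of accurate values recursively, in the spirit of [15]. Each stage uses a predictor related to direct product decoding [18]. To keep the number of measurements linear, we apply the predictor to a dense model of the data, obtained by the minimax method of [19]. Regularity has been used for decoding in [20]. Here each stage must lose only a polynomial factor, and must do so for approximate agreement of unbounded real numbers.

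## 3. Proof of theorem 2.1

Call $B\in\mathbb R^{m\times N}$ an *$(\alpha,L,K)$-code* if $\|B\|\le3\sqrt m$ and a decoder, given $b$ and $\epsilon$, covers $S_B(b;\alpha,\epsilon)$ by at most $L$ balls of radius $K\epsilon$.

**Lemma 3.1** *If $N\ge Ck\ln(en/k)$, an $(\alpha,L,K)$-code gives an $(\alpha,L,CK)$-scheme with the same number of rows.*

Proof: Take $\Phi$ from Lemma A.2 and put $A=B\Phi/4$. This matrix has the required normalization. If $x^*\in S_A(b;\alpha,\epsilon)$, some center $\hat z$ satisfies $\|4\hat z-\Phi x^*\|\le4K\epsilon$. Apply the program of Lemma A.2 to $4\hat z$ for each center, discarding infeasible instances. ∎

The next lemma says that a small Gaussian perturbation makes the lists of any matrix short. It provides no decoder. Its proof is in Appendix B.1.

**Lemma 3.2** *Let $0<\beta,\sigma\le1$, $\Lambda\ge2$, $N\ge3/\beta$ and $\beta m\ge2^{13}\Lambda N$. Fix $B_0\in\mathbb R^{m\times N}$ with $\|B_0\|\le\sqrt m$, and let $B=B_0+\sigma G'$ with $G'$ Gaussian. Put*

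$$D=\big(2/(\sigma\beta)\big)^{C(1+\log_\Lambda(3/\beta))}.$$

*With probability at least $1-2e^{-N}$, we have $\|G'\|\le2\sqrt m$ and, for all $b$ and $\epsilon$, every $D\epsilon$-separated subset of $S_B(b;\beta,\epsilon)$ has fewer than $2/\beta$ points.*

*Construction of the code.* Set

$$H=2J,\qquad \Lambda=\lceil(8/\alpha)^{1/H}\rceil,\qquad d=2(H+1)\Lambda^H,$$

$$t=\lceil2^{13}\Lambda d/\alpha\rceil,\qquad t_j=\Lambda^jt\ \ (0\le j\le H),\qquad r=2^{13}\Lambda t_H.$$

All these numbers are at most $(2/\alpha)^C$, and $\Lambda^2\le32\alpha^{-1/J}$. Let $N=\max\{t_H,\lceil Ck\ln(en/k)\rceil\}$. Choose a multiple $M$ of $t_H$ with

$$2^{12}\Lambda N/\alpha\le M\le2^{13}\Lambda N/\alpha,$$

and put $m=2^{13}\Lambda M$. This $m$ obeys the bound in the theorem.

Let $G\in\mathbb R^{M\times N}$, $\Gamma\in\mathbb R^{r\times t_H}$ and $G'\in\mathbb R^{m\times N}$ be independent Gaussian matrices. Cut $Gz$ into *blocks* of $t_H$ coordinates, and cut each block into *symbols* of $t$ coordinates. There are $P=M/t$ symbols, and

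$$Pd\le N. \tag{3.1}$$

Let $\Gamma_j$ consist of the first $t_j$ columns of $\Gamma$, and put $\beta_j=\Lambda^{j-H}$. Since $\beta_jr=2^{13}\Lambda t_j$, Lemma 3.2 applies to every $\Gamma_j$ with $\sigma=1$ and $\beta=\beta_j$. It gives a common constant $D_0=(2/\alpha)^{CJ}$. Define

$$R=\sqrt{32t_H/\alpha},\qquad \delta=\frac1{9D_0R\sqrt r},\qquad \tau=\frac{\delta^{H+1}}{4\sqrt r},\qquad \sigma=\frac{\tau\sqrt\alpha}6.$$

Let $\Delta$ be the diagonal matrix with entry $\delta^j$ at the indices in $(t_{j-1},t_j]$, where $t_{-1}=0$. The code is

$$B=B_0+\sigma G',\qquad B_0=\frac1{4\sqrt r}\,(I_{M/t_H}\otimes\Gamma\Delta)\,G. \tag{3.2}$$

We work on the event that Lemma B.1 holds for $G$, and that Lemma 3.2 holds for every $\Gamma_j$ and for $B$ with $\beta=2\alpha/3$. The last application is conditional on $G$ and $\Gamma$, whose norm bounds give $\|B_0\|\le\sqrt m$. The total failure probability is at most $2(H+1)e^{-t}+5e^{-N}$. Since $1/\sigma\le(2/\alpha)^{CJ^2}$, the constant for $B$ is $D\le(2/\alpha)^{CJ^3}$.

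The role of $\Delta$ is as follows. A block with few accurate measurements reveals a short prefix of its symbols, because the later symbols act as small noise. A block with more accurate measurements reveals a longer prefix. The total amount revealed therefore depends little on how the adversary distributes the errors. Appendix B.2 turns this into the following step.

**Lemma 3.3** *There are $p\le(2/\alpha)^C$ and $\xi\ge(\alpha/2)^C$ with this property. Given $b$, one can compute $2p+1$ vectors, in time $\exp((2/\alpha)^C)N^C$, such that every $z\in S_B(b;\alpha,\tau/2)$ with $\|z\|\le1$ is within $\sqrt{1-\xi^2}$ of one of them.*

*Decoding scheme.* Write $S=S_B(b;\alpha,\epsilon)$ and $\kappa=\sqrt{27/\alpha}$. We maintain at most $3/\alpha$ centers whose balls of radius $\rho$ cover $S$.

0. "Initialization": use the center $0$ and the radius $\rho=3D(\|b\|_\infty+\epsilon)/\alpha$.
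1. "Stopping": if $\rho<12D\kappa\epsilon/\tau$, output the centers. Otherwise put $\rho'=\rho/(6D\kappa)$.
2. "Refining": let $\varrho$ be the current radius. For every center $z_0$, apply Lemma 3.3 to $(b-Bz_0)/\varrho$, and replace $z_0$ by the points $z_0+\varrho w$, where $w$ runs over the output. Multiply $\varrho$ by $\sqrt{1-\xi^2}$. Repeat until $\varrho\le\rho'$.
3. "Pruning": keep the centers in $S_B(b;2\alpha/3,2\kappa\rho')$, and select a maximal $2D\kappa\rho'$-separated subset of them. Replace $\rho$ by $\rho/2$ and return to step 1.

**Proof of theorem 2.1.** If $z\in S$, the whole segment $[0,z]$ lies in $S_B(0;\alpha,\|b\|_\infty+\epsilon)$. Applying Lemma 3.2 to $\lceil3/\alpha\rceil$ equally spaced points of this segment shows that $\|z\|$ is at most the initial radius.

In step 2, each application of Lemma 3.3 has $\varrho>\rho'\ge2\epsilon/\tau$. So the rescaled tolerance is at most $\tau/2$, and the covering property is preserved.

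For step 3, let $z\in S$ and let $z'$ be a center within $\rho'$ of it. Since $\|B\|\le3\sqrt m$, at most $9m/\kappa^2=\alpha m/3$ entries of $B(z-z')$ exceed $\kappa\rho'$ in absolute value. Thus $z'$ passes the test, and some selected center is within

$$\rho'+2D\kappa\rho'\le\rho/2$$

of $z$. By Lemma 3.2, fewer than $3/\alpha$ centers are selected.

The final radius is at most $(2/\alpha)^{CJ^3}\epsilon$. Between prunings there are $O(\xi^{-2}\ln(6D\kappa))$ refinements, so the number of centers never exceeds $\exp((2/\alpha)^C)$. There are $O(\ln(2+\|b\|_\infty/\epsilon))$ prunings. Lemma 3.1 completes the proof. ∎

## 4. Lower bounds

**Proposition 4.1** *Let $k$ exceed a suitable absolute constant, and put $q=\lceil\alpha m\rceil$. Every $(\alpha,L,K)$-scheme with finite $L$ and $K$, efficient or not, satisfies:*

*(a) $q\ge ck\ln(en/k)$, even if the decoder is told the accurate positions.*

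*(b) $L\ge\lfloor m/q\rfloor$.*

*(c) $K\ge1/(32\alpha)$, provided that $\alpha\le1/8$ and $L<\alpha e^{3k/8}$.*

Proof: (a) Let $h$ lie in the kernel of the first $q$ rows. Every multiple of $h$ lies in $S_A(0;\alpha,1)$. Letting the multiple tend to infinity in (2.1) gives $\|h\|\le C_0\|h\|_1/\sqrt k$. Now apply Lemma A.6.

(b) Fill disjoint groups of $q$ rows with the measurements of sparse signals that are more than $2K\epsilon$ apart.

(c) Let $u$ be uniform on the unit sphere of the first $k$ coordinates. By the normalization, at least half of the rows have $\mathbb E(Au)_i^2\le2$. For such a row, $(Au)_i$ is symmetric and unimodal, and lies in $[-2,2]$ with probability at least $1/2$. It therefore lies in $[-16\alpha,16\alpha]$ with probability at least $4\alpha$.

The expected fraction of entries of $Au$ in this interval is at least $2\alpha$. Hence $S_A(0;\alpha,16\alpha)$ contains at least an $\alpha$ fraction of the sphere. A ball of radius $1/2$ covers at most an $e^{-3k/8}$ fraction. So $16\alpha K\ge1/2$. ∎

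## 5. Conclusions and future work

Uniform, stable and efficient compressed sensing remains possible at every fixed adversarial corruption fraction below one. The list size and the leading term in the number of measurements can both be made optimal up to absolute constants.

We have not combined the best features of the two theorems. It remains open whether $O(k\ln(en/k)/\alpha)$ measurements allow running time polynomial in $n/\alpha$. It is also open whether an efficient decoder with that many measurements can have noise amplification close to $1/\alpha$.

## Appendix A—Known results

**Lemma A.1** (see [21]) *A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. An $a\times a'$ Gaussian matrix has $\mathbb Es_1\le\sqrt a+\sqrt{a'}$, and $\mathbb Es_{a'}\ge\sqrt a-\sqrt{a'}$ if $a\ge a'$. The unit ball of an $a$-dimensional normed space has a $u$-net of size at most $(1+2/u)^a$.*

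**Lemma A.2** ([21, 22]) *Let $N\ge Ck\ln(en/k)$ and let $\sqrt N\,\Phi$ be an $N\times n$ Gaussian matrix. With probability at least $0.99$, $\|\Phi x\|\le\frac43\|x\|$ for all $2k$-sparse $x$, and the following holds. Whenever $\|\Phi x^*-z\|\le u$, a minimizer $\hat x$ of $\|x\|_1$ subject to $\|\Phi x-z\|\le u$ obeys*

$$\|\hat x-x^*\|\le C_0\|x^*-x_k^*\|_1/\sqrt k+Cu.$$

**Lemma A.3** (Theorem 1.2 of [4], with Lemma A.1) *Let $F$ be Gaussian of size $M_0\times N$, where $M_0=\lceil CN\rceil$. With probability at least $0.99$, $\|F\|\le2\sqrt{M_0}$ and, for all $y$ and $\epsilon$, a minimizer of $\|y-Fz\|_1$ is within $C\epsilon$ of every point of $S_F(y;0.8,\epsilon)$.*

**Lemma A.4** ([23]) *Let $\psi:\mathbb R^Q\to\mathbb R$ be 1-Lipschitz. For a class of $\mathbb R^Q$-valued functions $\phi$ on a finite set, and independent random signs,*

$$\mathbb E\sup_\phi\sum_e\varepsilon_e\psi(\phi(e))\le\sqrt2\,\mathbb E\sup_\phi\sum_{e,a}\varepsilon_{ea}\phi_a(e).$$

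**Lemma A.5** (Grothendieck's inequality; see [24]) *The norm $\|E\|_\square=\max\{f^TEg:\|f\|_\infty,\|g\|_\infty\le1\}$ has a semidefinite relaxation that is a norm and lies between $\|E\|_\square$ and $1.8\|E\|_\square$.*

**Lemma A.6** (Garnaev–Gluskin; Chapter 10 of [21]) *Suppose $\|h\|\le C_0\|h\|_1/\sqrt k$ on a subspace of $\mathbb R^n$ of codimension at most $q$, where $k_0\le k\le n$. Then $q\ge ck\ln(en/k)$. Here $k_0$ and $c$ depend only on $C_0$.*

## Appendix B—Supporting lemmas of theorem 2.1

### B.1 Bounding the list size

**Proof of lemma 3.2.** By Lemma A.1, $\|G'\|\le2\sqrt m$ except with probability $e^{-N}$. In that case $\|B\|\le3\sqrt m$. Put

$$\ell=\lceil2/\beta\rceil\le N,\qquad \theta=\Big(\frac{\sigma\beta}{512\ell^3}\Big)^4.$$

It suffices to prove the lemma with $D=\theta^{-(2+\log_\Lambda\ell)}$. Suppose that $S_B(b;\beta,\epsilon)$ contains $\ell$ points that are $D\epsilon$-separated. Let $E_i$ be the set of those points $z$ with $|b_i-(Bz)_i|\le\epsilon$.

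*Step 1: a connected subset.* For a subset $V$ of the points, put

$$w(V)=\sum_i(|E_i\cap V|-1)_+.$$

The full set has $w\ge\ell\beta m-m\ge\ell\beta m/2$. Choose $V$ minimal subject to $|V|\ge2$ and $w(V)\ge(|V|-1)\beta m/2$, and replace each $E_i$ by $E_i\cap V$.

For a partition of $V$ into nonempty sets $V_1,V_2$, the number of sets $E_i$ meeting both is $w(V)-w(V_1)-w(V_2)$. By minimality, this is at least $\beta m/2$.

Translate one point of $V$ to the origin, and let $Z$ have the other points as columns. Rescale so that $\|Z\|=1$. The values of $(Bz)_i$ on $E_i$ now differ by at most $2/D$.

*Step 2: discretization.* Let $d_g$ count the singular values of $Z$ exceeding $\theta^g$. Let $h\ge1$ be the first index with $d_{h+1}\le\Lambda d_h$, and put $a=d_h\ge1$. Then

$$h\le1+\log_\Lambda\ell\le\ell,\qquad d_{h+1-j}\le\Lambda^{1-j}a\quad(0\le j\le h).$$

Consider the part of $Z$ with singular values in $(\theta^{h+1-j},\theta^{h-j}]$. Its rank is at most $\Lambda^{1-j}a$. Factoring it and taking nets for both factors approximates it, within $\theta^{h+1}$, by one of at most $(5/\theta^{j+1})^{2N\Lambda^{1-j}a}$ matrices.

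Now use $\sum_{j\ge0}(j+1)2^{-j}=4$. There is a deterministic family of at most $\theta^{-16\Lambda Na}$ matrices, depending only on $(|V|,h,a)$, that contains a $Z'$ with

$$\|Z-Z'\|\le(h+2)\theta^{h+1}\le2\ell\theta^{h+1},\qquad s_a(Z')\ge\rho:=\theta^h/2.$$

Move the nonzero points of $V$ to the corresponding columns of $Z'$. Discard each row in which some entry of $B(Z-Z')$ exceeds $\theta^{h+3/4}$ in absolute value. At most $36\ell^3\theta^{1/2}m\le\beta m/4$ rows are discarded.

Every cut of $V$ is still crossed by at least $\beta m/4$ retained sets $E_i$. On each retained set, the values of $(Bz)_i$ differ by at most $\zeta=4\theta^{h+3/4}$.

*Step 3: many independent near-equalities.* Put $\nu=\rho\beta/(64\ell)$. For every row $i$, let $e_i$ be the largest $e$ for which there are $z_0,\dots,z_e\in V$ such that, for $1\le j\le e$,

$$\operatorname{dist}\big(z_j,\operatorname{aff}(z_0,\dots,z_{j-1})\big)>\nu,\qquad |(B(z_j-z_0))_i|\le\zeta.$$

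A greedy choice shows that every retained $E_i$ is within $\nu$ of an affine space of dimension at most $e_i$. We claim that

$$\sum_ie_i\ge a\beta m/32. \tag{B.1}$$

Since $s_a(Z')\ge\rho$, there is a linear map $T:\mathbb R^N\to\mathbb R^a$, of norm at most $1/\rho$, such that $Y=TZ'$ has orthonormal rows. Let $Y_0$ be an $a\times a$ column submatrix of largest absolute determinant. By Cramer's rule, the entries of $Y_0^{-1}Y$ lie in $[-1,1]$. Hence $\|Y_0^{-1}\|=\|Y_0^{-1}Y\|\le\ell$.

Thus $U=Y_0^{-1}T$ has norm at most $\ell/\rho$ and sends $a$ points of $V$ to the standard basis. Define

$$f_j(z)=\frac{(Uz)_j^2}{1+\|Uz\|^2},\qquad 1\le j\le a.$$

Each $f_j$ is $(2\ell/\rho)$-Lipschitz and takes both values $0$ and $1/2$ on $V$. Every threshold between these values defines a cut of $V$. Write $\operatorname{osc}$ for maximum minus minimum, with value zero on the empty set. Integrating over the threshold gives

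$$\sum_{i\text{ retained}}\operatorname{osc}_{E_i}f_j\ge\beta m/8. \tag{B.2}$$

Now let $z$ range over an affine space of dimension $e\ge1$. The vectors $(Uz,1)$ lie in a linear space of dimension at most $e+1$. If $\Pi$ is its orthogonal projector, then $0\le f_j(z)\le\Pi_{jj}$. So the oscillations of the $f_j$ on the affine space sum to at most $\operatorname{tr}\Pi\le2e$. This bound also holds for $e=0$. The Lipschitz estimate now gives

$$\sum_j\operatorname{osc}_{E_i}f_j\le2e_i+4a\ell\nu/\rho=2e_i+a\beta/16.$$

Summing over the retained rows and comparing with (B.2) proves (B.1).

*Step 4: the union bound.* Fix $(|V|,h,a)$ and $Z'$. The variables $e_i$ are then independent. For a fixed sequence satisfying the distance conditions, $(B(z_j-z_0))_i$ is Gaussian given its predecessors, with standard deviation exceeding $\sigma\nu$. Therefore, for $e\ge1$,

$$\operatorname{prob}(e_i\ge e)\le\ell^{e+1}\big(\zeta/(\sigma\nu)\big)^e\le\theta^{e/2}.$$

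It follows that $\mathbb E\theta^{-e_i/4}\le1+2\theta^{1/4}$. By Markov's inequality, (B.1) has probability at most

$$\exp(2m\theta^{1/4})\,\theta^{a\beta m/128}\le\theta^{a\beta m/256}\le\theta^{32\Lambda Na}.$$

Summing over the matrices $Z'$ and the at most $\ell^3$ triples $(|V|,h,a)$ gives at most $\ell^3\theta^{16\Lambda N}\le e^{-N}$. ∎

### B.2 The refining step

**Lemma B.1** *There is an integer $p\le(2/\alpha)^C$ such that, with probability at least $1-3e^{-N}$:*

*(a) $\|G\|\le2\sqrt M$.*

*(b) If $I$ is a union of symbols with $|I|\ge1024N$, the corresponding rows of $G$ satisfy $\|G_Iz\|\ge29\sqrt N\|z\|$ for all $z$.*

*(c) $s_p(QG)\le4\sqrt N$ for every block diagonal matrix $Q$ with $P$ blocks of size $d\times t$ and $\|Q\|\le1$.*

Proof: Parts (a) and (b) follow from Lemma A.1 with deviation $2\sqrt N$. For (b), there are at most $2^P\le2^N$ sets $I$.

For (c), put $u=\frac12\sqrt{N/M}$. The admissible matrices form the unit ball of a space of dimension $Md$, so they have a $u$-net of size at most $(3/u)^{Md}$.

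For fixed $Q$, the matrix $QG$ is distributed as a contraction times a $Pd\times N$ Gaussian matrix. By (3.1), $\mathbb E\|QG\|\le2\sqrt N$. The function $(\sum_{j\le p}s_j(QG)^2)^{1/2}$ is 1-Lipschitz in $G$ and has mean at most $2\sqrt{pN}$. Hence

$$\operatorname{prob}\big(s_p(QG)>3\sqrt N\big)\le e^{-pN/2}.$$

Take $p=\lceil2+2(Md/N)\ln(3/u)\rceil$ and apply a union bound. Passing from the net to all $Q$ adds at most $u\|G\|\le\sqrt N$. ∎

**Proof of lemma 3.3.** Let $z\in S_B(b;\alpha,\tau/2)$ with $\|z\|\le1$. At most $16\sigma^2m/\tau^2\le\alpha m/2$ entries of $\sigma G'z$ exceed $\tau/2$ in absolute value. So at least $\alpha m/2$ rows satisfy $|b_i-(B_0z)_i|\le\tau$. Call these rows accurate.

*Step 1: candidates for the symbols.* Fix a block, and let $b'$ be its part of $4\sqrt r\,b$. For each $0\le j\le H$, put $\epsilon_j=3R\sqrt r\,\delta^{j+1}$ and do the following:

- Take an $\epsilon_j/(2\sqrt r)$-net of the ball of radius $R$ in $\mathbb R^{t_j}$.
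- Keep the net points in $S_{\Gamma_j}(b';\beta_j,2\epsilon_j)$, and select a maximal $2D_0\epsilon_j$-separated subset.
- Multiply the selected points by $\Delta_j^{-1}$, where $\Delta_j$ is the leading $t_j\times t_j$ part of $\Delta$, and cut them into symbols.

By Lemma 3.2, fewer than $2\Lambda^H$ points are selected for each $j$. So each symbol receives at most $d$ candidates. The time per block is $\exp((2/\alpha)^C)$.

Let $y$ be this block of $Gz$, and let $y^{(j)}$ be its first $t_j$ coordinates. Suppose that $\|y\|\le R$ and that the block has at least $\beta_jr$ accurate rows. The later coordinates contribute at most $2\sqrt r\,\delta^{j+1}R$ to each entry of $\Gamma\Delta y$. Therefore

$$\Delta_jy^{(j)}\in S_{\Gamma_j}(b';\beta_j,\epsilon_j).$$

The nearest net point is kept, and some selected point is within $3D_0\epsilon_j=\delta^j$ of $\Delta_jy^{(j)}$. Consequently, every symbol of $y^{(j)}$ is within distance $1$ of one of its candidates.

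*Step 2: counting these symbols.* By Lemma B.1(a), at most an $\alpha/8$ fraction of the blocks have $\|y\|>R$. Blocks with fewer than $\beta_0r$ accurate rows contain at most $\beta_0m\le\alpha m/8$ accurate rows in total. At least $\alpha m/4$ accurate rows lie in the remaining blocks.

In a remaining block with $s$ accurate rows, take the largest $j$ with $\beta_jr\le s$. Then $t_j\ge s/(2^{13}\Lambda^2)$. Let $I$ be the union of all symbols that are within $1$ of a candidate. We obtain

$$|I|\ge\frac{\alpha m}{4\cdot2^{13}\Lambda^2}=\frac{\alpha M}{4\Lambda}\ge1024N.$$

*Step 3: a correlated direction.* For each symbol, take an orthonormal basis of the span of its candidates. Use these bases, padded with zero rows, as the blocks of $Q$. Let $w_1,\dots,w_p$ be the leading right singular vectors of $QG$, padded with zero vectors if $p>N$. Put $\xi=\sqrt{N/(pM)}$, and output

$$0,\ \pm\xi w_1,\ \dots,\ \pm\xi w_p.$$

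If $\|z\|\le1/2$, the vector $0$ suffices. Otherwise, Lemma B.1(b) gives

$$\|QGz\|\ge\|G_Iz\|-\sqrt P\ge13\sqrt N.$$

Parts (a) and (c) give

$$\|QGz\|\le2\sqrt M\Big(\sum_{j\le p}\langle w_j,z\rangle^2\Big)^{1/2}+4\sqrt N.$$

Hence $|\langle w_j,z\rangle|\ge\xi$ for some $j$. With the appropriate sign, $\|z\mp\xi w_j\|^2\le1-\xi^2$. ∎

## Appendix C—Proof of theorem 2.2

### C.1 A dense model

Let $X,Y$ be finite sets, and let $\mathcal G$ be a list of pairs in $X\times Y$. A *coloring* $W$ of $\mathcal G$ assigns a probability vector on $Q$ colors to each member of the list. For a color $a$, let $W_a$ be the $X\times Y$ matrix whose $(x,y)$ entry is the probability that a uniform member of the list equals $(x,y)$ and receives color $a$. We use the same notation for colorings of the full list $X\times Y$.

**Lemma C.1** *Let $\mathcal G$ consist of $g=\lceil64Q^2(|X|+|Y|)/\gamma^2\rceil$ independent uniform pairs. With probability at least $1-e^{-8(|X|+|Y|)}$, every coloring $W$ of $\mathcal G$ admits a coloring $W'$ of $X\times Y$ with*

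$$\sum_a\|W_a-W'_a\|_\square\le\gamma. \tag{C.1}$$

*A coloring satisfying this bound with $2\gamma$ can be found in polynomial time.*

Proof: Let $\mathcal K$ be the convex hull of the rank-one sign matrices on $X\times Y$. By the minimax theorem, the minimum over $W'$ of the left side of (C.1) is at most

$$\Xi=\sup_{\phi_1,\dots,\phi_Q\in\mathcal K}\Big(\mathbb E_{\mathcal G}\max_a\phi_a-\mathbb E_{X\times Y}\max_a\phi_a\Big).$$

This quantity does not depend on $W$. The set $\mathcal K$ has at most $2^{|X|+|Y|}$ extreme points. Symmetrization, Lemma A.4 and the maximal inequality for random sign sums give

$$\mathbb E\Xi\le4Q\sqrt{(|X|+|Y|)/g}\le\gamma/2.$$

Changing one pair changes $\Xi$ by at most $2/g$. By the bounded differences inequality, $\operatorname{prob}(\Xi>\gamma)\le e^{-g\gamma^2/8}$.

To compute $W'$, minimize the sum of the relaxed norms of Lemma A.5. ∎

Summing over colors in (C.1) also shows that the uniform distributions on $\mathcal G$ and on $X\times Y$ differ by at most $\gamma$ on every rectangle.

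### C.2 Raising the agreement

**Lemma C.2** *For $0<\beta\le0.8$ and $M\ge1$, there is a matrix $T\in\mathbb R^{M'\times M}$ with $M<M'\le\beta^{-C}M$ and $\|T\|^2\le18M'/M$, together with a randomized algorithm running in time $(M/\beta)^C$. Given $b$ and $\epsilon\ge0$, the algorithm outputs $\hat y\in\mathbb R^M$. For each fixed $y\in S_T(b;\beta,\epsilon)$, with probability at least $\beta^C$,*

$$|\hat y_i-y_i|\le\beta^{-C}\epsilon\quad\text{for at least }\beta^{3/4}M\text{ indices }i.$$

*The random construction of $T$ fails with probability at most $2e^{-8M}$.*

Proof: Put $\gamma=1/\lceil2500/\beta\rceil$, $s=8/\gamma^2$ and $Q=(1+1/\gamma)^3$. Use Lemma C.1 to choose a list $\mathcal G_1$ in $[M]\times[M]$, and then a list $\mathcal G_2$ in $\mathcal G_1\times[M]$. The members of $\mathcal G_2$ are triples of indices. For each triple $(i_1,i_2,i_3)$, include the $s$ measurements

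$$y_{i_1}+\lambda y_{i_2}+\lambda^2y_{i_3},\qquad \lambda\in\{1/s,2/s,\dots,1\}. \tag{C.2}$$

Let $(I_1,I_2,I_3)$ be the triple of a uniform row. For $u\in\{1,2,3\}$, let $U_u$ be the set of $i$ with $\operatorname{prob}(I_u=i)>2/M$. The rectangle estimate gives

$$\operatorname{prob}(I_u\in U_u)\le|U_u|/M+2\gamma\le\tfrac12\operatorname{prob}(I_u\in U_u)+2\gamma.$$

Replace by zero every row with $i_u\in U_u$ for some $u$. This affects at most a $12\gamma$ fraction of the rows and defines $T$. The Cauchy–Schwarz inequality gives $\|Ty\|^2/M'\le18\|y\|^2/M$.

Fix $y\in S_T(b;\beta,\epsilon)$. The values (C.2) fit $b$ within $\epsilon$ on at least a $\beta-12\gamma$ fraction of the rows. The decoder has four steps.

*Step 1: local fitting.* Consider the $s$ rows of one triple. While some $w\in\mathbb R^3$ fits at least $\gamma s/2$ unassigned rows within $\epsilon$, assign $w$ to those rows. Such a $w$ can be found by enumerating the vertices of the arrangement of the $2s$ bounding planes. There are at most $2/\gamma$ rounds. Assign $0$ to the leftover rows.

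If $w$ and the true coefficient vector both fit three common rows, Lagrange interpolation shows that their coordinates differ by at most $\epsilon'=12s^2\epsilon$. Among the rows fitted by the true vector, at most $4/\gamma=\gamma s/2$ therefore receive a more distant $w$ during the rounds, and fewer than $\gamma s/2$ are left over. So a uniform row satisfies $\max_u|w_u-y_{I_u}|\le\epsilon'$ with probability at least $\beta-13\gamma$.

*Step 2: finite labels.* Partition $\mathbb R$ into cells of length $3\epsilon'/\gamma$, with an offset chosen uniformly from $\{3\epsilon'j:0\le j<1/\gamma\}$. If $\epsilon=0$, use single points as cells. An interval of length $2\epsilon'$ is split for at most one offset. Hence for some offset, each $w_u$ lies in the cell of $y_{I_u}$, simultaneously for $u=1,2,3$, with probability at least $\beta-16\gamma$. We draw such an offset with probability at least $\gamma$, and assume from now on that we have.

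For each $(u,i)$, give distinct labels in $[1/\gamma]$ to the cells that contain $w_u$ with conditional probability at least $\gamma$, given $I_u=i$. Give all other cells one dummy label. Call a label *correct* for $(u,i)$ if it is not the dummy and its cell contains $y_i$. At most one label is correct for each $(u,i)$.

Averaging over $\lambda$ colors $\mathcal G_2$ by triples of labels. All three labels are correct with probability at least $\beta-19\gamma$.

*Step 3: densification.* Apply Lemma C.1 to obtain a coloring of $\mathcal G_1\times[M]$. Then apply it to $\mathcal G_1$, separately for each third index, to obtain a coloring of $[M]^3$. For a fixed color, correctness is a product of conditions on the separate indices. Each of the two stages therefore loses at most $2\gamma$.

We now have an explicit law $\mu$ of $(I_1,V_1,I_2,V_2,I_3,V_3)$ in which the indices are independent and uniform. The event $\mathcal E$ that all three labels $V_u$ are correct has

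$$\mu(\mathcal E)\ge\beta-23\gamma\ge\beta':=0.99\beta.$$

*Step 4: prediction.* Write $H_u=(I_1,V_1,\dots,I_{u-1},V_{u-1})$. Choose $u$ uniformly and draw a history $h$ from the $\mu$-law of $H_u$. For each $i$, draw a label from $\mu(V_u\mid H_u=h,I_u=i)$, and let $\hat y_i$ be a point of its cell. Use $0$ if the label is the dummy or the conditional law is undefined.

To analyse this step, let $\pi_u(h,i)$ be the probability that the drawn label is correct. Let $\bar\pi_u(h)$ be its average over $i$, and put $\nu=\mu(\cdot\mid\mathcal E)$. The relative entropy satisfies $\mathrm{KL}(\nu\|\mu)\le\ln(1/\beta')$. Keeping only the label terms in its chain rule gives

$$\sum_u\mathbb E_\nu\ln\frac1{\pi_u(H_u,I_u)}\le\ln\frac1{\beta'}.$$

Under $\nu$, each label is a function of its index. So the chain rule for the indices alone gives

$$\sum_u\mathbb E_\nu\,\mathrm{KL}\big(\nu(I_u\mid H_u)\,\big\|\,\mathrm{unif}\big)\le\ln\frac1{\beta'}.$$

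For each history $h$ in the support of $\nu$, Jensen's inequality gives

$$\ln\bar\pi_u(h)\ge\mathbb E_\nu[\ln\pi_u(h,I_u)\mid H_u=h]-\mathrm{KL}\big(\nu(I_u\mid H_u=h)\,\big\|\,\mathrm{unif}\big).$$

Average over $u$ and $h$, and apply Jensen's inequality again. Since $\beta\le0.8$,

$$\frac13\sum_u\mathbb E_\nu\bar\pi_u(H_u)\ge(\beta')^{2/3}\ge\beta^{3/4}+\beta/100.$$

If the history were drawn from $\nu$, at least $\beta^{3/4}M$ labels would therefore be correct with probability at least $\beta/100$. We have $\mu\ge\beta'\nu$ pointwise. Including the choice of offset, the actual success probability is at least $\gamma\beta'\beta/100\ge\beta^C$. A correct label gives $|\hat y_i-y_i|\le3\epsilon'/\gamma\le\beta^{-C}\epsilon$. ∎

### C.3 Proof of theorem 2.2

Put $N=\lceil Ck\ln(en/k)\rceil$, $\beta=\eta^2/2$ and $\beta_h=0.8^{(4/3)^h}$. Let $H$ be the first index with $\beta_H\le\beta$. Starting from $F$ in Lemma A.3, form $T_H\cdots T_1F$, where $T_h$ is given by Lemma C.2 for $\beta_h$. Divide this product by $2\cdot18^{H/2}$ to obtain $B$, so that $\|B\|\le\sqrt m$. The construction of the $T_h$ fails with total probability below $0.01$, because the dimensions increase.

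The losses multiply to a polynomial, since

$$\beta_h^{3/4}=\beta_{h-1},\qquad \prod_{h=1}^H\beta_h\ge\beta_H^4\ge\beta^{16/3}.$$

In particular, $m\le\eta^{-C}N$. Run the algorithms of Lemma C.2 from level $H$ down to level $1$, and then apply Lemma A.3. For some integer $K_1\le\eta^{-C}$, the output $\hat z$ satisfies

$$\operatorname{prob}(\|\hat z-z\|\le K_1\epsilon)\ge1/K_1\qquad\text{for each }z\in S_B(b;\beta,\epsilon). \tag{C.3}$$

This implies

$$z\in S_B(0;\beta,\epsilon)\ \Longrightarrow\ \|z\|\le2K_1^2\epsilon. \tag{C.4}$$

Otherwise, the points $jz/K_1$, $0\le j\le K_1$, would give $K_1+1$ disjoint events in (C.3).

Now put $\epsilon_1=(1+K_1\sqrt{2/\eta})\epsilon$, $\rho=4K_1^2\epsilon_1$, and

$$S=S_B(b;\alpha,\epsilon),\qquad S'=S_B(b;\alpha-\eta/2,\epsilon_1).$$

Since $\|B\|\le\sqrt m$, every point within $K_1\epsilon$ of $S$ belongs to $S'$.

We claim that a $\rho$-separated subset of $S'$ has at most $1/(\alpha-\eta)$ points. Suppose it has $\ell=\lfloor1/(\alpha-\eta)\rfloor+1\le2/\eta$ points. By (C.4), any two of them fit fewer than $\beta m$ common rows. Inclusion–exclusion then gives the contradiction

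$$1\ge\ell(\alpha-\eta/2)-\ell^2\beta/2\ge\ell(\alpha-\eta)>1.$$

The decoder repeats the procedure in (C.3) independently $\lceil K_1(n+\ln(1/\eta))\rceil$ times. It keeps the outputs in $S'$ and returns a maximal $\rho$-separated subset of them.

For the analysis, fix a maximal $\rho$-separated subset of $S$. It has at most $1/\eta$ points. With probability at least $1-e^{-n}$, each of them is within $K_1\epsilon$ of the output of some repetition. On this event, every point of $S$ is within

$$2\rho+K_1\epsilon\le\eta^{-C}\epsilon$$

of the returned list. Lemma 3.1 completes the proof. ∎
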